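\documentclass[12pt]{article}

\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\inj}{\mathrm{inj}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathcal{H}}

\title{Subgraph Counts in Hamming Proximity Graphs: Lossless Bounds and Optimal Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Codes of length $n$ and relative distance $\delta$ over $q$ symbols are the independent sets of a proximity graph. Waite and Aydin showed that this graph contains every fixed graph $H$ at least as often as a random graph of the same density, up to a factor $q^{o(n)}$. For fixed $q$ and $0<\delta<1-1/q$ and large $n$, we strengthen their theorem in three ways. We reduce the loss to a factor $1-\exp(-cn)$, where $c=c(q,\delta)>0$. We allow $H$ to be any graph with at most $\exp(cn)$ vertices. Finally, for every integer $D\geq3$ we determine the best exponent valid for all fixed graphs of average degree at most $D$. It exceeds the random exponent whenever $(D-1)(1-\frac{q\delta}{q-1})>1$, and for $q=2$ only then. We also prove that, once loops are added, the random count is a lower bound with no error term for homomorphisms from any graph, both in Hamming space and in constant-weight spaces.
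\end{abstract}

\section{Introduction}

Let $Q=\{0,1,\dots,q-1\}$ be an alphabet with $q\geq2$ symbols; no field structure will be needed. The Hamming distance $d_H(x,y)$ counts the coordinates where two words $x,y\in Q^n$ disagree, and the weight of a word is its distance from the zero word. A code of distance $d$ is a set of words at pairwise distance at least $d$, and $A_q(n,d)$ denotes the largest size of such a code. A closed ball of radius $t$ contains $V(n,t)=\sum_{i\leq t}\binom ni(q-1)^i$ words. The Gilbert-Varshamov (GV) bound \cite{gilbert,varshamov} is the inequality
\[
A_q(n,d)\geq\frac1p,\qquad\text{where}\quad p=\frac{V(n,d-1)}{q^n}.
\]

Codes are the independent sets of the \textit{proximity graph} $\Gamma_{<d}(Q^n)$, which joins distinct words at distance less than $d$. Jiang and Vardy \cite{jiang} used the sparsity of its neighborhoods to gain a factor of order $n$ over the binary GV bound at fixed relative distance at most $0.499$. One could hope for an exponential gain if some graph $H$ occurred far less often than in a random graph of density $p$. Waite and Aydin ruled this out. Below, $\inj(H,G)$ is the number of injective homomorphisms from $H$ to $G$, the graph $H$ has $v(H)$ vertices and $e(H)$ edges, and $H_q(\delta)=-(1-\delta)\log_q(1-\delta)-\delta\log_q\frac{\delta}{q-1}$.

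\begin{theorem}[Waite, Aydin {\cite[Theorem 15]{wa}}]
\label{thm: WA}
Fix a prime power $q$, a number $0<\delta\leq1-1/q$ and a graph $H$. As $n\to\infty$,
\[
\inj\left(H,\Gamma_{<\delta n}(Q^n)\right)\geq(q^n)^{v(H)-e(H)+e(H)H_q(\delta)-o(1)}.
\]
\end{theorem}

They remark without proof that there is an exponential surplus when $H$ has a cycle, and they ask about graphs $H$ that grow slowly with $n$ and about structured subsets of the space. We know of no later strengthening of Theorem \ref{thm: WA}.

Our first aim is to remove both the error in the exponent and the assumption that $H$ is fixed. Theorem \ref{thm: main} gives $c=c(q,\delta)>0$ such that, for large $n$ and integers $\delta n\leq d\leq n$,
\[
\inj\left(H,\Gamma_{<d}(Q^n)\right)\geq\bigl(1-\exp(-cn)\bigr)\,q^{nv(H)}p^{e(H)}
\qquad\text{whenever } v(H)\leq\exp(cn).
\]
The leading constant $1$ is best possible, and the range of $v(H)$ is best possible apart from the value of $c$. At relative distances below $1-1/q$, the theorem also quantifies the surplus due to cycles.

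Our second aim is to improve the exponent itself. For $\delta<1-1/q$ and graphs of average degree at most $D$, Theorem \ref{thm: exponent} replaces the random exponent $1-\frac D2(1-H_q(\delta))$ per vertex by a quantity $\beta_q(D,\delta)$ defined by a finite-dimensional optimization. Theorem \ref{thm: upper} shows that it is optimal for every integer $D\geq3$. The difference can be large. For $q=2$ and $\delta=1/4$ the random exponent is negative once $D\geq11$, while $\beta_2(D,1/4)>0.6$ for all $D$.

Both results start from an exact inequality for maps that need not be injective (Theorem \ref{thm: exact}). The main difficulty is to enforce injectivity without loss, since a typical homomorphism from a large graph can identify vertices.

Several of our tools come from statistical mechanics. We use the Fortuin--Kasteleyn expansion \cite{fk}, which also underlies \cite[Lemma 14]{wa}, and the Edwards--Sokal coloring \cite{es}. For constant-weight spaces we combine Wolff's reflection \cite{wolff} with the first Griffiths inequality \cite{griffiths}. Cohen-Alloro and Peled \cite{cap} used reflections to prove the corresponding monotonicity of pair densities on Euclidean spheres, and Deka, Luo and Wu \cite{dlw} proved the analogue of Theorem \ref{thm: exact} for cliques on those spheres. The exponent $\beta_q$ is a constrained form of the Bethe free energy of the ferromagnetic Potts model. Thus Theorem \ref{thm: exponent} is a counterpart of Ruozzi's Bethe lower bound for that model \cite{ruozzi}, although our proof does not use his result. The matching upper bound is deduced from a theorem of Bencs, Borb\'enyi and Csikv\'ari \cite{bbc}.

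The graph $H$ is always finite and simple. For $F\subseteq E(H)$, let $\kappa(F)$ be the number of components of $(V(H),F)$, and let
\[
\nu(F)=|F|-v(H)+\kappa(F)
\]
be its \textit{cycle rank}. This is the number of edges of $F$ outside a maximal forest in $F$, so it is nonnegative and nondecreasing in $F$. We write $\mu_t(H)$ for its expectation when each edge is put in $F$ independently with probability $t$. The base-$q$ entropy of a distribution is $\Ent_q$, and $\KL$ is relative entropy with natural logarithms.

We recall the log-sum inequality. If $a_i,b_i\geq0$, and $b_i>0$ whenever $a_i>0$, then
\begin{equation}
\label{eq: logsum}
\sum_ia_i\ln\frac{b_i}{a_i}\leq\Bigl(\sum_ia_i\Bigr)\ln\frac{\sum_ib_i}{\sum_ia_i},
\end{equation}
where a term with coefficient zero is read as zero.

\section{Basic Results}

Suppose each edge $e$ of $H$ carries a number $\theta_e\in[0,1]$. Let $P$ be the law of the random set $F\subseteq E(H)$ that contains each $e$ independently with probability $\theta_e$. For a coloring $\sigma\in Q^{V(H)}$, define
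\begin{equation}
\label{eq: K}
K(\sigma)=q^{-v(H)}\prod_{e=uv\in E(H)}\left(1-\theta_e+q\theta_e\mathbf1_{\sigma_u=\sigma_v}\right).
\end{equation}
Write $F\sim\sigma$ if $\sigma$ is constant on each component of $F$. Each $F$ has $q^{\kappa(F)}$ such colorings, so expanding the product gives
\begin{equation}
\label{eq: FK}
K(\sigma)=\sum_{F\sim\sigma}P(F)q^{\nu(F)-\kappa(F)},
\qquad
\sum_\sigma K(\sigma)=\E_P\,q^{\nu(F)}\geq1.
\end{equation}
The last inequality can be applied one coordinate at a time.

\begin{lemma}
\label{lem: coordinates}
Let $(X_u)_{u\in V(H)}$ be independent uniform words of length $m$ over a finite alphabet. For $e=uv$, let $Z_e\in\{0,1\}^m$ indicate the coordinates where $X_u$ and $X_v$ disagree. If each $f_e:\{0,1\}^m\to[0,\infty)$ is nonincreasing in every coordinate, then
\[
\E\prod_ef_e(Z_e)\geq\prod_e\E f_e(Z_e).
\]
\end{lemma}
\begin{proof}
The claim is trivial for a one-letter alphabet, so take the alphabet to be $Q$. If $m=1$, we may assume that each $\E f_e(Z_e)$ is positive and rescale it to $1$. Then $\theta_e=1-f_e(1)$ lies in $[0,1]$ and $f_e(0)=1+(q-1)\theta_e$, so the claim is \eqref{eq: FK}.

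For $m>1$, condition on the first $m-1$ coordinates and apply the case $m=1$ to the last. This replaces each $f_e$ by its average over the last coordinate, which is again nonnegative and nonincreasing. Induction completes the proof.
\end{proof}

\begin{lemma}
\label{lem: sets}
Let $(A_u)_{u\in V(H)}$ be independent uniform $w$-subsets of $\{1,\dots,m\}$. If each $f_e$ is nonnegative and nondecreasing, then
\[
\E\prod_{e=uv}f_e(|A_u\cap A_v|)\geq\prod_{e=uv}\E f_e(|A_u\cap A_v|).
\]
\end{lemma}
\begin{proof}
Fix an edge $ab$, and let $R$ be the product of the factors of the other edges. By symmetry, $\E(R\mid A_a,A_b)=\phi(|A_a\cap A_b|)$ for some function $\phi$. We claim that $\phi$ is nondecreasing.

Suppose $j$ and $j+1$ are both possible intersection sizes, and choose $w$-sets $A,B$ with $|A\cap B|=j+1$. There are $i\in A\cap B$ and $i'\notin A\cup B$. Let $\tau$ exchange $i$ and $i'$, so that $|A\cap\tau B|=j$. Divide the assignments $(A_u)$ into classes by fixing every orbit $\{A_u,\tau A_u\}$, and put $s_u=\mathbf1_{i\in A_u}-\mathbf1_{i'\in A_u}$. Within a class, the nonzero $s_u$ range freely over $\pm1$, and
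\[
|A_u\cap A_v|=\text{constant}+\tfrac12s_us_v.
\]
Each factor of $R$ therefore has the form $\alpha+\alpha's_us_v$ with $\alpha,\alpha'\geq0$. Every monomial in the signs has a nonnegative sum over the class, and hence so does $s_as_bR$. Summing over the classes with $A_a\in\{A,\tau A\}$ and $A_b\in\{B,\tau B\}$ gives $2\phi(j+1)-2\phi(j)\geq0$, as claimed.

Two nondecreasing functions of one random variable have nonnegative covariance. Thus $\E(f_{ab}R)=\E(f_{ab}\phi)\geq\E f_{ab}\cdot\E R$, and the lemma follows by induction on $e(H)$.
\end{proof}

For a finite metric space $M$ and $d>0$, let $\Gamma^\circ_{<d}(M)$ be its proximity graph with a loop at every vertex, and let $p_d(M)$ be the probability that two independent uniform points are at distance less than $d$. The \textit{constant-weight space} $S(m,w)$ consists of the words of weight $w$ in $Q^m$.

\begin{theorem}
\label{thm: exact}
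Let $M$ be a Cartesian product of finitely many spaces of the forms $Q^m$ and $S(m,w)$, with the Hamming distance. For every graph $H$ and every $d>0$,
\[
\hom\left(H,\Gamma^\circ_{<d}(M)\right)\geq|M|^{v(H)}p_d(M)^{e(H)}.
\]
If $M=Q^n$ and $d\in\{1,\dots,n\}$, equality holds exactly when $H$ is a forest.
\end{theorem}
\begin{proof}
We show that, for independent uniform points $X_u\in M$ and nonnegative nonincreasing functions $f_e$,
\begin{equation}
\label{eq: attractive}
\E\prod_{e=uv}f_e(d_H(X_u,X_v))\geq\prod_{e=uv}\E f_e(d_H(X_u,X_v)).
\end{equation}
For $Q^m$ this follows from Lemma \ref{lem: coordinates}. For $S(m,w)$, generate $X_u$ from a uniform word over $Q\setminus\{0\}$ by setting its coordinates outside an independent uniform $w$-set $A_u$ to zero. Given the sets, Lemma \ref{lem: coordinates} bounds the conditional expectation below by $\prod_e\tilde f_e(|A_u\cap A_v|)$, where
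\[
\tilde f_e(j)=\E f_e\left(2(w-j)+\mathrm{Bin}\left(j,\tfrac{q-2}{q-1}\right)\right).
\]
Increasing $j$ by one lowers the first summand by two and raises the second by at most one. So $\tilde f_e$ is nondecreasing, and Lemma \ref{lem: sets} gives \eqref{eq: attractive}.

For a product $M_1\times M_2$, condition on the components in $M_1$ and apply \eqref{eq: attractive} in $M_2$. The resulting averages are nonincreasing functions of the distances in $M_1$, so \eqref{eq: attractive} applies again. Taking $f_e(t)=\mathbf1_{t<d}$ proves the inequality.

Now let $M=Q^n$. Since all balls have the same size, a forest gives equality. For general $H$, condition on the first coordinate and apply Lemma \ref{lem: coordinates} to the others. Each edge then contributes $V(n-1,d-1)/q^{n-1}$ if its first symbols agree, and the strictly smaller $V(n-1,d-2)/q^{n-1}$ otherwise. By \eqref{eq: FK}, the count is at least $q^{nv(H)}p^{e(H)}\E_Pq^{\nu(F)}$ with all $\theta_e>0$. The last factor exceeds $1$ if $H$ has a cycle.
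\end{proof}

\section{Vertex-Separating Distributions}

Giving the vertices distinct labels in a few reserved coordinates makes a homomorphism injective, but it loses a factor at every edge. We instead pay for injectivity with the surplus $q^{\nu(F)}$ in \eqref{eq: FK}. This works because the number of vertices that are hard to separate from some other vertex is at most four times the expected cycle rank.

Throughout this section $0<\gamma\leq1$ and $0\leq\theta_e\leq1-\gamma$ for every edge. We put $\mu=\E_P\nu(F)$ and $\eta=\frac12\cdot64^{-1/\gamma}$, and note that
\begin{equation}
\label{eq: log}
-\ln(1-\theta_e)\leq\frac{\theta_e}{1-\theta_e}\leq\frac{\theta_e}{\gamma}.
\end{equation}
Call two distinct vertices \textit{partners} if the probability under $P$ that they lie in different components of $F$ is at most $2\eta$. Let $T$ be the set of vertices that have a partner.

\begin{lemma}
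\label{lem: partners}
We have $|T|\leq4\mu$.
\end{lemma}
\begin{proof}
Let $v\in T$ have partner $u$. Reveal $F-v$, the part of $F$ not incident to $v$, and let $C$ be the component of $u$ in it. Let $Y$ count the edges of $F$ from $v$ to $C$. Then $u$ and $v$ are in different components of $F$ exactly when $Y=0$. With products taken over the edges of $H$ from $v$ to $C$, inequality \eqref{eq: log} gives
\[
\Pr(Y\leq2\mid F-v)\leq4\,\E(2^{-Y}\mid F-v)=4\prod_e\left(1-\frac{\theta_e}2\right)\leq4\prod_e(1-\theta_e)^{\gamma/2}.
\]
The last expression is $4\Pr(Y=0\mid F-v)^{\gamma/2}$. By Jensen's inequality, $\Pr(Y\leq2)\leq4(2\eta)^{\gamma/2}=1/2$.

Let $F^*$ be the graph formed by the edges of $F$ that lie on cycles of $F$, with isolated vertices removed. All its degrees are at least two, so
\[
\nu(F)\geq e(F^*)-v(F^*)=\frac12\sum_{x\in V(F^*)}(\deg_{F^*}x-2)\geq\frac12\left|\{x:\deg_{F^*}x\geq3\}\right|.
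\]
Any two edges of $F$ from $v$ to $C$ lie on a common cycle, so $Y\geq3$ implies $\deg_{F^*}v\geq3$. Taking expectations gives $\mu\geq|T|/4$.
\end{proof}

\begin{proposition}
\label{prop: separate}
There is a probability distribution $\rho$ on $Q^{V(H)}$ such that
\begin{enumerate}
\item[(i)] $\Pr_\rho(\sigma_u\neq\sigma_v)\geq\eta$ for all distinct $u,v\in V(H)$;
\item[(ii)] $\displaystyle\sum_\sigma\rho(\sigma)\ln\frac{K(\sigma)}{\rho(\sigma)}\geq\frac\mu3$.
\end{enumerate}
\end{proposition}
\begin{proof}
Identify all vertices of $T$, keeping loops and parallel edges. Reveal $F$ in a fixed order of the edges and build a maximal forest $F_1\subseteq F$ of this multigraph greedily. That is, call an edge of $H$ \textit{blocked} if, when its turn comes, adding it to $F_1$ would create a cycle or a loop. Add it to $F_1$ exactly when it is in $F$ and is not blocked. Viewed in $H$, the set $F_1$ connects no two vertices of $T$.

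Let $P_1$ be the law of $F_1$. Whether an edge is blocked depends only on the earlier edges of $F_1$. The chain rule for relative entropy and \eqref{eq: log} give
\[
\KL(P_1\|P)=\E\sum_{e\text{ blocked}}\ln\frac1{1-\theta_e}\leq\frac1\gamma\,\E\sum_{e\text{ blocked}}\theta_e=\frac1\gamma\,\E|F\setminus F_1|.
\]
Here $|F\setminus F_1|$ is the cycle rank of $F$ after the identification, which is at most $\nu(F)+|T|$. By Lemma \ref{lem: partners}, $\KL(P_1\|P)\leq5\mu/\gamma$.

Let $\varepsilon=\gamma/20$ and $P'=(1-\varepsilon)P+\varepsilon P_1$. By convexity of relative entropy and nonnegativity of $\nu$,
\[
\KL(P'\|P)\leq\frac\mu4,\qquad\E_{P'}\nu\geq\frac{19}{20}\mu.
\]
Define $\rho$ by sampling an edge set from $P'$ and giving its components independent uniform colors.

Under $P'$, two partners lie in different components with probability at least $\varepsilon\geq2\eta$. Any other pair does so with probability at least $2\eta$, because $F_1\subseteq F$. Different components receive different colors with probability at least $1/2$, which proves (i).

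For (ii), we have $\rho(\sigma)=\sum_{F\sim\sigma}P'(F)q^{-\kappa(F)}$. Apply \eqref{eq: logsum} to this sum and the sum for $K(\sigma)$ in \eqref{eq: FK}, and then add over $\sigma$:
\begin{align*}
\sum_\sigma\rho(\sigma)\ln\frac{K(\sigma)}{\rho(\sigma)}
&\geq\sum_FP'(F)\ln\frac{P(F)q^{\nu(F)}}{P'(F)}\\
&=(\ln q)\,\E_{P'}\nu-\KL(P'\|P)\geq\left(\frac{19}{20}\ln2-\frac14\right)\mu\geq\frac\mu3.\qedhere
\end{align*}
\end{proof}

\section{Subgraph Counting For Exponentially Large Graphs}

In this section we prove the two lower bounds for injective copies. We write
\[
\theta=1-\frac{q\delta}{q-1},
\]
which is positive exactly when $\delta<1-1/q$. To apply Proposition \ref{prop: separate} we need to know how much one coordinate can change the probability of an edge.

\begin{lemma}
\label{lem: ball}
For integers $m,s\geq1$, let $\vartheta(m,s)=1-qV(m-1,s-1)/V(m,s)$. Then
\[
\max\left\{0,1-\frac{qs}{(q-1)m}\right\}\leq\vartheta(m,s)\leq\max\left\{0,1-\frac sm\right\}.
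\]
\end{lemma}
\begin{proof}
If $s\geq m$, all three quantities vanish. Let $s<m$. We have
\[
V(m,s)=qV(m-1,s-1)+\binom{m-1}s(q-1)^s,
\]
so $\vartheta(m,s)\geq0$. The last term equals $\frac{(q-1)(m-s)}s\binom{m-1}{s-1}(q-1)^{s-1}$, which is at most $\frac{q(m-s)}sV(m-1,s-1)$. This gives the upper bound. Finally, $\frac{q-1}q(1-\vartheta(m,s))$ is the probability that a uniform word of length $m$ and weight at most $s$ has a nonzero first coordinate. By symmetry this probability is at most $s/m$.
\end{proof}

The following is our main theorem.

\begin{theorem}
\label{thm: main}
For every integer $q\geq2$ and every $0<\delta<1$ there are $c>0$ and $n_0$ with the following property. Let $n\geq n_0$, let $d$ be an integer with $\delta n\leq d\leq n$, and let $p=V(n,d-1)/q^n$. Then every graph $H$ with $v(H)\leq\exp(cn)$ satisfies
\[
\inj\left(H,\Gamma_{<d}(Q^n)\right)\geq\bigl(1-\exp(-cn)\bigr)\,q^{nv(H)}p^{e(H)}.
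\]
If $\delta<1-1/q$ and $d=\lceil\delta n\rceil$, the right side may be multiplied by $\exp\left(cn\,\mu_{\theta/2}(H)\right)$.
\end{theorem}
\begin{proof}
Fix $0<\xi\leq\delta/3$. If $\theta>0$, take $\xi$ small enough that also $(1-\theta)/(1-\xi)\leq1-\theta/2$. Put
\[
k=\lfloor\xi n\rfloor,\qquad r=d-1,\qquad\gamma=\frac\delta2,\qquad\eta=\frac12\cdot64^{-1/\gamma},\qquad c=\frac{\eta\xi}7.
\]
We take $n$ large enough that $r-k\geq\delta n/2$ and $\eta k\geq6cn$. We will count maps that are already injective on the first $k$ coordinates.

For a prefix assignment $y:V(H)\to Q^k$, let $\sigma^0,\dots,\sigma^{k-1}\in Q^{V(H)}$ be its successive coordinates. Let $t_e(i)$ count the disagreements between the endpoints of $e$ in the first $i$ coordinates. For $0\leq t\leq i\leq k$, define
\[
g_i(t)=\frac{V(n-i,r-t)}{q^{n-i}},\qquad\text{and let}\qquad W(y)=q^{-kv(H)}\prod_e\frac{g_k(t_e(k))}p.
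\]
By Lemma \ref{lem: coordinates}, a uniform choice of the remaining $n-k$ coordinates gives distance at most $r$ on every edge with probability at least $\prod_eg_k(t_e(k))$. Thus, if $I$ is the set of injective $y$,
\begin{equation}
\label{eq: reduction}
\inj\left(H,\Gamma_{<d}(Q^n)\right)\geq q^{nv(H)}p^{e(H)}W(I),\qquad\text{where }W(I)=\sum_{y\in I}W(y).
\end{equation}

We next factor $W$. For $0\leq i<k$, put $\theta_{e,i}=\vartheta(n-i,r-t_e(i))$, which depends only on the first $i$ coordinates. The recurrence $V(m,s)=V(m-1,s)+(q-1)V(m-1,s-1)$ shows that, for $e=uv$,
\[
\frac{g_{i+1}(t_e(i+1))}{g_i(t_e(i))}=1-\theta_{e,i}+q\theta_{e,i}\mathbf1_{\sigma^i_u=\sigma^i_v}.
\]
Since $g_0(0)=p$, these ratios telescope to
\[
W(y)=\prod_{i=0}^{k-1}K_i(\sigma^i),
\]
where $K_i$ is the function \eqref{eq: K} with parameters $\theta_{e,i}$. Each ratio is at most $q$, so $\sum_yW(y)\leq q^{ke(H)}$.

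Lemma \ref{lem: ball} gives $0\leq\theta_{e,i}\leq1-\gamma$ for every choice of the earlier coordinates. We may therefore generate a random $y$ one coordinate at a time, drawing $\sigma^i$ from the distribution $\rho_i$ that Proposition \ref{prop: separate} provides for $K_i$. Write $\mathbb P(y)=\prod_i\rho_i(\sigma^i)$ for its law. By part (ii) of the proposition, applied conditionally at each step,
\[
L:=\sum_y\mathbb P(y)\ln\frac{W(y)}{\mathbb P(y)}=\sum_{i=0}^{k-1}\E\ln\frac{K_i(\sigma^i)}{\rho_i(\sigma^i)}\geq0.
\]
If $\theta>0$ and $d=\lceil\delta n\rceil$, then $r<\delta n$, and Lemma \ref{lem: ball} also gives $\theta_{e,i}\geq1-\frac{1-\theta}{1-\xi}\geq\theta/2$. Cycle rank is monotone, so in this case
\begin{equation}
\label{eq: surplus}
L\geq\frac k3\,\mu_{\theta/2}(H)\geq cn\,\mu_{\theta/2}(H).
\end{equation}

By part (i), two given vertices receive the same prefix with probability at most $(1-\eta)^k$. Hence
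\[
b:=\mathbb P(y\notin I)\leq v(H)^2\exp(-\eta k)\leq\exp(-4cn).
\]
Apply \eqref{eq: logsum} separately on $I$ and on its complement:
\[
L\leq(1-b)\ln\frac{W(I)}{1-b}+b\ln\frac{q^{ke(H)}}b.
\]
Since $e(H)\leq\exp(2cn)$, we have
\[
b\,k\,e(H)\ln q-b\ln b-(1-b)\ln(1-b)=O_{q,\delta}\bigl(n\exp(-2cn)\bigr).
\]
As $L\geq0$, it follows that $\ln W(I)\geq L-\exp(-cn)$ once $n$ is large in terms of $q$ and $\delta$. Therefore $W(I)\geq(1-\exp(-cn))\exp(L)$. Both statements now follow from \eqref{eq: reduction} and \eqref{eq: surplus}.
\end{proof}

\begin{remark}
If $\delta<1-1/q$ and $H$ has a cycle of length $\ell$, then $\mu_{\theta/2}(H)\geq(\theta/2)^\ell$. This proves the exponential surplus mentioned in \cite{wa}, uniformly over all such $H$ with at most $\exp(cn)$ vertices.
\end{remark}

The Ramsey-Sidorenko inequalities proposed in \cite{wa} bound the independence number of a graph $G$ in terms of $(v(G)^{v(H)}/\hom(H,G))^{1/e(H)}$. Since $\hom\geq\inj$, Theorem \ref{thm: main} shows that this quantity is asymptotically at most the GV bound.

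\begin{corollary}
\label{cor: GV}
Under the hypotheses of Theorem \ref{thm: main}, if $H$ has an edge, then
\[
\left(\frac{q^{nv(H)}}{\hom(H,\Gamma_{<d}(Q^n))}\right)^{1/e(H)}\leq\frac1{1-\exp(-cn)}\cdot\frac{q^n}{V(n,d-1)}.
\]
\end{corollary}

We turn to the exponent. Let $\mathcal P$ be the set of symmetric probability distributions $\pi$ on $Q\times Q$ whose marginal $\bar\pi$ is constant on the nonzero symbols. For real $D\geq2$, put
\[
\Delta(\pi)=\sum_{a\neq b}\pi(a,b),\qquad B_D(\pi)=\frac D2\Ent_q(\pi)-(D-1)\Ent_q(\bar\pi),
\]
and for $0\leq\delta\leq1$ define
\begin{equation}
\label{eq: beta}
\beta_q(D,\delta)=\max\Bigl\{\sum_jt_jB_D(\pi_j):\ \sum_jt_j\Delta(\pi_j)\leq\delta\Bigr\}.
\end{equation}
The maximum runs over finite families $\pi_j\in\mathcal P$ with positive weights $t_j$ summing to $1$. It is attained because the points $(\Delta(\pi),B_D(\pi))$ form a compact subset of the plane, whose convex hull is compact. The function $\beta_q(D,\cdot)$ is concave and nondecreasing. It is at most $1$, since $\Ent_q(\pi)\leq2\Ent_q(\bar\pi)$.

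\begin{theorem}
\label{thm: exponent}
Fix $q\geq2$, $0<\delta<1-1/q$, $D\geq2$ and $\varepsilon>0$. There is $c'>0$ such that, for all large $n$, every graph $H$ with average degree at most $D$ and $v(H)\leq\exp(c'n)$ satisfies
\[
\inj\left(H,\Gamma_{<\delta n}(Q^n)\right)\geq(q^n)^{(\beta_q(D,\delta)-\varepsilon)v(H)}.
\]
\end{theorem}
\begin{proof}
Take $t_j,\pi_j$ attaining \eqref{eq: beta}, fix $0<\xi<\min\{\varepsilon,1\}$, and set
\[
n_j(a,b)=\lfloor(1-\xi)t_j\pi_j(a,b)n\rfloor,\qquad m_j=\sum_{a,b}n_j(a,b),\qquad w_j=\sum_{a\neq0}\sum_bn_j(a,b).
\]
Let $M=\prod_jS(m_j,w_j)$. Each $\bar\pi_j$ is constant on the nonzero symbols, so Stirling's formula gives
\[
\log_q|M|=(1-\xi)n\sum_jt_j\Ent_q(\bar\pi_j)+o(n).
\]
Consider the ordered pairs of words in which the symbol pair $(a,b)$ occurs exactly $n_j(a,b)$ times in block $j$. Both words lie in $M$, by symmetry of $\pi_j$, and their distance is at most $(1-\xi)\delta n$. Counting these pairs with multinomial coefficients shows that, for $d'=(1-\xi/2)\delta n$,
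\[
\log_qp_{d'}(M)\geq(1-\xi)n\sum_jt_j\bigl(\Ent_q(\pi_j)-2\Ent_q(\bar\pi_j)\bigr)-o(n).
\]
By Theorem \ref{thm: exact},
\[
\hom\left(H,\Gamma^\circ_{<d'}(M)\right)\geq\left(|M|\,p_{d'}(M)^{D/2}\right)^{v(H)}\geq(q^n)^{((1-\xi)\beta_q(D,\delta)-o(1))v(H)},
\]
where the $o(1)$ does not depend on $H$.

For small enough $c'$ we can fix distinct labels of length $\lfloor\xi\delta n/2\rfloor$ for the vertices of $H$. Append these labels to the images and pad with zeros to length $n$. This turns distinct homomorphisms to $\Gamma^\circ_{<d'}(M)$ into distinct injective homomorphisms to $\Gamma_{<\delta n}(Q^n)$. Since $\xi\beta_q(D,\delta)<\varepsilon$, the theorem follows.
\end{proof}

\begin{proposition}
\label{prop: threshold}
For $q\geq2$, $0<\delta<1-1/q$ and $D\geq2$,
\[
\beta_q(D,\delta)\geq1-\frac D2\bigl(1-H_q(\delta)\bigr).
\]
The inequality is strict if $(D-1)\theta>1$. If $q=2$ and $(D-1)\theta\leq1$, it is an equality.
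\end{proposition}
\begin{proof}
The distribution $\pi_0(a,b)=q^{-2}(1-\theta+q\theta\mathbf1_{a=b})$ has $\Delta(\pi_0)=\delta$, and $B_D(\pi_0)$ is the right side of the inequality.

Let $f=(q-1,-1,\dots,-1)\in\mathbb R^Q$ and $\pi_s(a,b)=\pi_0(a,b)(1+sf_a+sf_b)$. For small $s$ we have $\pi_s\in\mathcal P$, $\Delta(\pi_s)=\delta$ and $\bar\pi_s(a)=(1+s(1+\theta)f_a)/q$. In the Taylor expansions of the two entropies the linear terms vanish, because $\sum_af_a=0$ and $\sum_b\pi_0(a,b)\ln\pi_0(a,b)$ does not depend on $a$. Under $\pi_0$, the mean of $f_a^2$ is $q-1$ and the mean of $(f_a+f_b)^2$ is $2(1+\theta)(q-1)$. Hence
\[
B_D(\pi_s)-B_D(\pi_0)=\frac{(q-1)(1+\theta)}{2\ln q}\bigl((D-1)\theta-1\bigr)s^2+O(s^3),
\]
which proves the strict inequality.

Now let $q=2$ and $(D-1)\theta\leq1$. Put $D'=D/(D-1)$, so that $1+\theta\leq D'$. Bonami's two-point inequality \cite{bonami} states that, under this condition,
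\[
\sum_{a,b}\pi_0(a,b)z_az_b\leq\left(\frac{z_0^{D'}+z_1^{D'}}2\right)^{2/D'}\qquad(z_0,z_1\geq0).
\]
Given $\pi\in\mathcal P$, take $z_a=(2\bar\pi(a))^{1/D'}$, which makes the right side $1$. By \eqref{eq: logsum},
\[
\sum_{a,b}\pi(a,b)\log_2\frac{\pi_0(a,b)z_az_b}{\pi(a,b)}\leq0.
\]
Multiplying by $D/2$ and rearranging gives
\[
B_D(\pi)\leq1-D+\frac D2\Bigl(1-\Delta(\pi)\log_2\delta-(1-\Delta(\pi))\log_2(1-\delta)\Bigr).
\]
This bound is affine and increasing in $\Delta(\pi)$, and it equals $B_D(\pi_0)$ at $\Delta(\pi)=\delta$. Thus $\beta_2(D,\delta)\leq B_D(\pi_0)$.
\end{proof}

\begin{remark}
A product distribution has $B_D(\pi)=\Ent_q(\bar\pi)$ for every $D$. In particular $\beta_2(D,\delta)\geq H_2\bigl((1-\sqrt{1-2\delta})/2\bigr)$, which exceeds $0.6$ at $\delta=1/4$.
\end{remark}

\section{Upper Bounds}

We now show in what sense the preceding results are best possible. For Theorem \ref{thm: main} it is enough to look at forests.

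\begin{proposition}
\label{prop: forests}
Let $d\in\{1,\dots,n\}$. Every forest $H$ has $\inj(H,\Gamma_{<d}(Q^n))\leq q^{nv(H)}p^{e(H)}$. If $H$ is a star with $t$ leaves, then
\[
\inj\left(H,\Gamma_{<d}(Q^n)\right)\leq\exp\left(-\frac{t^2}{2V(n,d-1)}\right)q^{nv(H)}p^{e(H)}.
\]
\end{proposition}
\begin{proof}
The first claim follows from the equality case of Theorem \ref{thm: exact}. A star has no copies if $t\geq V(n,d-1)$. Otherwise its count divided by $q^{nv(H)}p^{e(H)}$ is $\prod_{j=1}^t(1-j/V(n,d-1))$, and we apply $1-x\leq\exp(-x)$.
\end{proof}

So the constant $1$ in Theorem \ref{thm: main} cannot be raised, and a factor $1-o(1)$ for all graphs of a given order requires that order to be $o(\sqrt{V(n,d-1)})$.

For the exponent we use the Potts partition function
\[
Z_H(\omega)=\sum_{\sigma\in Q^{V(H)}}\prod_{uv\in E(H)}(1+\omega\mathbf1_{\sigma_u=\sigma_v})=\sum_{F\subseteq E(H)}q^{\kappa(F)}\omega^{|F|}.
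\]

\begin{theorem}[Bencs, Borb\'enyi, Csikv\'ari {\cite[Theorem 1.1]{bbc}}]
\label{thm: BBC}
Fix integers $q\geq2$ and $D\geq3$ and a real $\omega\geq0$. Define $x,y\in\mathbb R^Q$ by
\[
x=\sqrt{1+\frac\omega q}\,(1,\dots,1),\qquad y=\sqrt{\frac\omega{q(q-1)}}\,(q-1,-1,\dots,-1).
\]
Along any sequence of $D$-regular graphs $H$ with girth tending to infinity, $Z_H(\omega)^{1/v(H)}$ converges to
\[
\Phi=\max_{t\in\mathbb R}\sum_{a\in Q}(x_a\cos t+y_a\sin t)^D.
\]
\end{theorem}

\begin{theorem}
\label{thm: upper}
Fix $q\geq2$, $0<\delta<1-1/q$, an integer $D\geq3$ and $\varepsilon>0$. Every $D$-regular graph $H$ of sufficiently large girth satisfies, for all $n$,
\[
\inj\left(H,\Gamma_{<\delta n}(Q^n)\right)\leq(q^n)^{(\beta_q(D,\delta)+\varepsilon)v(H)}.
\]
\end{theorem}
\begin{proof}
The concave nondecreasing function $\beta_q(D,\cdot)$ has a supporting line at $\delta$, whose slope we write as $D\lambda/2$ with $\lambda\geq0$. Since $B_D(\pi)\leq\beta_q(D,\Delta(\pi))$, every $\pi\in\mathcal P$ satisfies
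\begin{equation}
\label{eq: support}
B_D(\pi)+\frac{D\lambda}2(1-\Delta(\pi))\leq\beta_q(D,\delta)+\frac{D\lambda}2(1-\delta).
\end{equation}
Put $\omega=q^\lambda-1$. In a copy of $H$, the endpoints of each edge agree in at least $(1-\delta)n$ coordinates. Therefore
\[
\inj\left(H,\Gamma_{<\delta n}(Q^n)\right)q^{\lambda(1-\delta)ne(H)}\leq Z_H(\omega)^n\leq(q^\varepsilon\Phi)^{nv(H)},
\]
where the second inequality holds for large girth by Theorem \ref{thm: BBC}. As $e(H)=Dv(H)/2$, it suffices to find $\pi\in\mathcal P$ for which the left side of \eqref{eq: support} is at least $\log_q\Phi$.

Let $A_{ab}=1+\omega\mathbf1_{a=b}$, let $D'=D/(D-1)$, and let $U\subseteq\mathbb R^Q$ be the plane of vectors that are constant on the nonzero symbols. For $z\in U$ we have
\[
z^\top Az=\Bigl(\sum_az_a\Bigr)^2+\omega\sum_az_a^2=\langle z,x\rangle^2+\langle z,y\rangle^2.
\]
Let $\Lambda$ be the maximum of this form over $z\in U$ with $\sum_a|z_a|^{D'}=1$. The vector $u=x\cos t+y\sin t$ lies in $U$, so one such $z$ attains equality in H\"older's inequality $\langle z,u\rangle\leq\|u\|_D$. By Cauchy--Schwarz, $\|u\|_D\leq(z^\top Az)^{1/2}\leq\Lambda^{1/2}$. Hence $\Phi\leq\Lambda^{D/2}$.

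Now let $z$ attain $\Lambda$. We may take $z\geq0$, because $A$ has positive entries. The vectors $Az$ and $(z_a^{D'-1})_a$ both lie in $U$, so the Lagrange condition within $U$ reads $(Az)_a=\Lambda z_a^{D'-1}$ for all $a$. In particular $z>0$. The distribution
\[
\pi(a,b)=\frac{z_aA_{ab}z_b}\Lambda
\]
has marginal $\bar\pi(a)=z_a^{D'}$ and belongs to $\mathcal P$. Its entropy is
\[
\Ent_q(\pi)=\log_q\Lambda-\lambda(1-\Delta(\pi))+\frac2{D'}\Ent_q(\bar\pi).
\]
Multiplying by $D/2$ shows that the left side of \eqref{eq: support} equals $\frac D2\log_q\Lambda\geq\log_q\Phi$, as required.
\end{proof}

There are $D$-regular graphs of arbitrarily large girth, so Theorems \ref{thm: exponent} and \ref{thm: upper} combine as follows.

\begin{corollary}
\label{cor: optimal}
For $q\geq2$, $0<\delta<1-1/q$ and every integer $D\geq3$,
\[
\inf_H\ \liminf_{n\to\infty}\frac{\log_q\inj(H,\Gamma_{<\delta n}(Q^n))}{n\,v(H)}=\beta_q(D,\delta),
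\]
where the infimum is over all graphs with at least one vertex and average degree at most $D$.
\end{corollary}

\section{Concluding Remarks}

For a fixed alphabet and relative distance, no graph with at most $\exp(cn)$ vertices is rarer in the Hamming proximity graph than in a random graph, even by a constant factor. An argument that needs such a deficit therefore gains nothing from letting $H$ grow slowly with $n$, which settles this aspect of the third question in \cite{wa}. Concerning their second question, Theorem \ref{thm: exact} shows that constant-weight spaces and their products have no deficit of homomorphisms relative to their own densities, once loops are allowed. Improvements of the Jiang--Vardy type are unaffected, since they need only sparse neighborhoods.

We leave three questions open.
\begin{enumerate}
\item The Order of $H$: The constant $c$ in Theorem \ref{thm: main} is very small. Does the bound hold with a factor $1-o(1)$ whenever $v(H)=o(\sqrt{V(n,d-1)})$, the limit set by stars?
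\item Fractional Degrees: What is the infimum in Corollary \ref{cor: optimal} when $D$ is not an integer?
\item Other Subsets: Does Theorem \ref{thm: exact} hold for the words of a fixed composition when $q\geq3$?
\end{enumerate}

\end{document}
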